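# A Dynamical Page Formula for Random GUE Hamiltonians

Claude

*Autonomous unpublished manuscript*

## Abstract

**We study a bipartite pure state of total dimension $d=d_Ad_B$ evolving under a GUE Hamiltonian. We express the average von Neumann entropy, and the average of $\operatorname{Tr}\rho_A^\alpha$ for every real $\alpha>0$, as absolutely convergent series with explicit terms. The formulas hold for all finite dimensions, all pure initial states and all nonzero times, and they terminate for integer $\alpha$. Uniformly in time, each series is approximated by one finite expression, with error $O(\log d/d)$ for the entropy and $O(1/d)$ for fixed $\alpha\ge1$. For product initial states this settles a conjecture of Chernowitz and Gritsev on integer moments: their Bessel limit is correct, but the error is of order $d^{-1/2}$ when $d_A$ and $d_B$ are comparable. Finally, for a product initial state and $d_A/d_B\to c\in(0,1]$, we find the limiting total variation distance between the entanglement spectrum and that of a Haar random state, uniformly in time. The spectrum equilibrates permanently after a time of order $d^{1/6}$, in units of the inverse bandwidth.**

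## 1 Introduction

A closed quantum system that starts in a pure state stays pure, so its parts can only look thermal by becoming entangled. The usual benchmark for the end of this process is a Haar random state, whose mean entanglement entropy is given by Page's formula [1,2]. A basic model for the approach to this benchmark is evolution under a single Hamiltonian from the Gaussian Unitary Ensemble (GUE).

Exact results for this model have mostly come from Weingarten calculus, and they concern polynomials in the reduced density matrix $\rho_A$. Vinayak and Žnidarič [3] computed the average of $\rho_A$ and of the purity. They also proposed an approximate Wishart description of the spectrum, supported by numerics, in which the largest eigenvalue repeatedly collides with the bulk. You and Gu [4] wrote the moments of integer order $q$ as double sums over the symmetric group $S_{2q}$ and evaluated them for $q=2$.

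Chernowitz and Gritsev [5], whose work is our starting point, carried out the energy average of $\rho_A$ and of the purity exactly at finite size, for a product initial state. They obtained the eigenvector average of $\operatorname{Tr}\rho_A^3$ by computer and conjectured the large-$d$ form of all integer moments. They left the von Neumann entropy open, because it calls for unitary integrals of non-integer degree.

Related work treats two qubits [6], the entropy of the ensemble-averaged state [7], and integer Rényi entropies in the setting of eigenstate thermalization [8]. Real moments of Haar random states are computed in [9], and entropies of an ensemble built from squared Bessel processes in [10]. To our knowledge, no exact formula for the average entropy under GUE evolution has been given in general dimensions.

We prove three results.

1. Theorem 1 gives the average entropy and all moments of real order $\alpha>0$, at finite size and for any pure initial state.
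2. Theorem 2 reduces the entropy and the moments of order $\alpha\ge1$ to finite expressions, with an error bound that is uniform in time. Its corollary settles the conjecture of [5].
3. Theorem 3 treats the joint law of all eigenvalues of $\rho_A$, for a product initial state and proportionally growing dimensions. It gives the limiting distance of this law from equilibrium at every time.

The method is to compare the evolved state with Haar states that are weighted by a power of their overlap with the initial state. Non-integer moments of these weighted states can be computed exactly.

Section 2 fixes the notation. As in [5], the average is split into an angular part, in section 3, and a radial part, in section 4. Section 5 states and discusses the results. The asymptotic proofs are in the appendices.

## 2 Setup

### 2.1 Bipartite Systems

Write $m=d_A$, $n=d_B$ and $d=mn$, with $2\le m\le n$. The ordering costs nothing, since $\rho_A$ and $\rho_B$ have the same nonzero eigenvalues. We identify a unit vector $\psi\in\mathbb C^m\otimes\mathbb C^n$ with an $m\times n$ matrix, so that $\rho_A=\psi\psi^\dagger$. The ordered eigenvalues $\lambda=(\lambda_1,\dots,\lambda_m)$ of $\rho_A$ form the *entanglement spectrum*. We study

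$$
\gamma_\alpha=\operatorname{Tr}\rho_A^\alpha\quad(\alpha>0),\qquad S=-\operatorname{Tr}\rho_A\log\rho_A .
$$

Functions of a state are always functions on $\mathbb{CP}^{d-1}$, and $d\psi$ is the invariant probability measure there. The eigenvalues $\lambda_i$ are Lipschitz in $\psi$, so $\gamma_\alpha$ and $S$ are Hölder continuous.

The initial state $|1\rangle$ is any fixed unit vector, and $\omega$ is its entanglement spectrum. A product state has $\omega=(1,0,\dots,0)$. The evolved state is $|t\rangle=e^{-iHt}|1\rangle$.

We write $(y)_\alpha=\Gamma(y+\alpha)/\Gamma(y)$ and $\mathsf H_N=\sum_{r=1}^N1/r$. The complete symmetric polynomials are $h_k$, with $h_{-1}=0$, and the Schur polynomials are $s_\kappa$.

### 2.2 GUE Distribution and Measure

The Hamiltonian has density proportional to $e^{-\operatorname{Tr}H^2/2}$. Thus $H=V\operatorname{diag}(E)V^\dagger$, where $V$ is Haar distributed and the energies are independent of $V$, with density proportional to $\prod_{i<l}(E_i-E_l)^2e^{-\sum E_i^2/2}$. Single brackets denote the average over $E$, and double brackets the average over $V$ and $E$. We put

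$$
z_i=e^{-iE_it},\qquad \iota(t)=\sum_i z_i,\qquad \tau=\sqrt d\,t,\qquad g(\tau)=\frac{J_1(2\tau)}{\tau}.
$$

The function $g$ is the Fourier transform of the semicircle law. In particular, $\sup_{\tau\ge\tau_0}|g(\tau)|<1$ for every $\tau_0>0$.

### 2.3 Tilted States

Let $p(\psi)=|\langle1|\psi\rangle|^2$. For $j=0,1,2,\dots$ define the probability measure $\pi_j$ and its averages by

$$
\pi_j(d\psi)=\frac{(d)_j}{j!}\,p(\psi)^j\,d\psi,\qquad M_j[f]=\int f\,d\pi_j. \tag{1}
$$

Under $\pi_j$ the overlap $p$ has the Beta$(j+1,d-1)$ law. This measure is familiar as the outcome distribution of optimal state estimation from $j$ copies [11].

The measures $\pi_j$ and the law of $|t\rangle$ are all invariant under the unitaries that fix $|1\rangle$. Given $p$, they therefore have the same conditional law, that of

$$
\sqrt p\,|1\rangle+\sqrt{1-p}\,|\phi\rangle,\qquad \phi\text{ uniform on the unit sphere of }|1\rangle^\perp. \tag{2}
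$$

Related biased ensembles of states appear in [12,13].

## 3 Angular Integral: Expansion in Characters

### 3.1 General Functions of the State

We use the standard decomposition $L^2(\mathbb{CP}^{d-1})=\bigoplus_{k\ge0}\mathcal V_k$ into inequivalent irreducible representations of $\mathcal U(d)$ [14, Ch. 12]. The sum $\mathcal V_0\oplus\dots\oplus\mathcal V_k$ is the space of polynomials of bidegree $(k,k)$ in $(\psi,\bar\psi)$. It is isomorphic to $\operatorname{Sym}^k\mathbb C^d\otimes\overline{\operatorname{Sym}^k\mathbb C^d}$. Hence the character of $\mathcal V_k$ at $e^{-iHt}$ is

$$
X_k(t)=|h_k(z)|^2-|h_{k-1}(z)|^2, \tag{3}
$$

and $D_k=\dim\mathcal V_k$ is of order $k^{2d-3}$ as $k\to\infty$. For a function $f$ of the state, define

$$
\hat f_k=\frac{k!}{(d-1)_k}\sum_{j=0}^k(-1)^{k-j}\binom kj\frac{(k+d-1)_j}{(d)_j}\,M_j[f]. \tag{4}
$$

**Proposition 1.** *Let $V$ be Haar distributed, and let $E$ be any fixed or random spectrum independent of $V$. Then*

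$$
\langle\langle f(|t\rangle)\rangle\rangle=\sum_{k\ge0}\hat f_k\,\langle X_k(t)\rangle \tag{5}
$$

*holds in each of the following cases.*

*(i) $f$ is a polynomial of bidegree $(q,q)$. Then $\hat f_k=0$ for $k>q$.*

*(ii) $f$ is Hölder continuous and $\langle X_k(t)\rangle=O(k^{d-2+\epsilon})$ for every $\epsilon>0$. Then the series converges absolutely.*

*Proof.* Let $\Pi_k$ be the projection onto $\mathcal V_k$. The reproducing kernel of $\mathcal V_k$ at $|1\rangle$ is invariant under the stabilizer of $|1\rangle$, so it is a polynomial in $p$ of degree at most $k$. It is orthogonal to all polynomials of lower degree for the weight $(1-p)^{d-2}$, and it equals $D_k$ at $p=1$. It is therefore $D_kP_k(p)$, where $P_k$ is the Jacobi polynomial

$$
P_k(p)=\frac{k!}{(d-1)_k}\sum_{j=0}^k(-1)^{k-j}\binom kj\frac{(k+d-1)_j}{j!}\,p^j .
$$

By (1), this gives $(\Pi_kf)(|1\rangle)=D_k\hat f_k$. By Cauchy–Schwarz, $\|\Pi_kf\|_\infty\le\sqrt{D_k}\,\|\Pi_kf\|_2$.

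The operator $(\mathcal Af)(\psi)=\langle\langle f(e^{-iHt}\psi)\rangle\rangle$ is a contraction on $L^2$. It preserves continuity and commutes with $\mathcal U(d)$. By Schur's lemma it acts on $\mathcal V_k$ as a scalar, and taking the trace shows that this scalar is $\langle X_k\rangle/D_k$. Thus

$$
\mathcal Af=\sum_k\frac{\langle X_k\rangle}{D_k}\,\Pi_kf\qquad\text{in }L^2. \tag{6}
$$

In case (i) the sum is finite, and we evaluate it at $|1\rangle$.

In case (ii), let $\beta\le1$ be a Hölder exponent of $f$. The function

$$
f_j(\psi')=\frac{(d)_j}{j!}\int f(\psi)\,|\langle\psi'|\psi\rangle|^{2j}d\psi
$$

has bidegree $(j,j)$. Since $M_j[1-p]=(d-1)/(d+j)$, Jensen's inequality gives $\|f-f_j\|_\infty=O(j^{-\beta/2})$. Hence $\sum_{k>j}\|\Pi_kf\|_2^2=O(j^{-\beta})$.

The $k$-th term of (6) has supremum norm $O(k^{\epsilon-1/2}\|\Pi_kf\|_2)$. By Cauchy–Schwarz, these norms sum to $O(j^{\epsilon-\beta/2})$ over $j<k\le2j$. Take $\epsilon<\beta/2$ and sum over dyadic $j$. Then (6) converges absolutely and uniformly. Both sides are continuous, so they agree at $|1\rangle$. ∎

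Case (ii) includes every fixed spectrum with distinct phases $z_i$, because $h_k(z)=\sum_iz_i^{k+d-1}/\prod_{l\ne i}(z_i-z_l)$ is then bounded in $k$.

### 3.2 Real Moments and Entropy

It remains to compute the tilted averages in (4). For a partition $\kappa\vdash j$ with at most $m$ parts, let $\dim\kappa$ be the number of standard tableaux of shape $\kappa$. For $1\le i\le m$, set

$$
y_i=\kappa_i+n-i+1,\qquad w_i(\alpha)=\prod_{l\ne i}\Big(1+\frac{\alpha}{y_i-y_l}\Big).
$$

**Proposition 2.** *For every initial state, every $j\ge0$ and every real $\alpha>0$,*

$$
M_j[\gamma_\alpha]=\frac1{(d+j)_\alpha}\sum_{\kappa\vdash j}\dim\kappa\;s_\kappa(\omega)\sum_{i=1}^m(y_i)_\alpha\,w_i(\alpha), \tag{7}
$$

$$
M_j[S]=\mathsf H_{d+j}-\frac{m(m-1)}{2(d+j)}-\frac1{d+j}\sum_{\kappa\vdash j}\dim\kappa\;s_\kappa(\omega)\sum_{i=1}^my_i\mathsf H_{y_i}w_i(1). \tag{8}
$$

*For a product initial state only $\kappa=(j)$ contributes, and*

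$$
M_j[S]=\mathsf H_{d+j}-\mathsf H_{n+j}+\frac{(m-1)(n-1)\,j}{(j+1)(d+j)}\big(\mathsf H_{n+j}-\mathsf H_{n-1}\big)-\frac{m(m-1)}{2(d+j)}. \tag{9}
$$

*Proof.* Let $G$ be an $m\times n$ standard complex Gaussian matrix and $W=GG^\dagger$. Let $\tilde\pi_j$ be the law with density $|\langle1|G\rangle|^{2j}/j!$ relative to the Gaussian law. Under $\tilde\pi_j$, the trace of $W$ has the Gamma$(d+j)$ law and is independent of $G/\sqrt{\operatorname{Tr}W}$, which has law $\pi_j$.

By Schur–Weyl duality, $\operatorname{Sym}^j(\mathbb C^m\otimes\mathbb C^n)$ splits into inequivalent irreducible blocks for $\mathcal U(m)\times\mathcal U(n)$, indexed by $\kappa$. Call their dimensions $N_\kappa$. The component of $G^{\otimes j}$ in block $\kappa$ has squared norm $\dim\kappa\,s_\kappa(W)$. Wick's formula shows that its Gaussian mean is $j!N_\kappa$.

By Schur orthogonality, the average of $|\langle1|G\rangle|^{2j}/j!$ over local unitaries acting on $G$ is

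$$
\sum_\kappa\frac{(\dim\kappa)^2s_\kappa(\omega)s_\kappa(W)}{j!\,N_\kappa}
=\sum_\kappa\dim\kappa\,s_\kappa(\omega)\,\frac{s_\kappa(W)}{\mathbb E\,s_\kappa(W)} . \tag{10}
$$

The weights $\dim\kappa\,s_\kappa(\omega)$ are nonnegative and sum to $(\sum\omega_i)^j=1$. So the spectrum of $W$ under $\tilde\pi_j$ is a mixture of Wishart spectra weighted by one Schur polynomial. Such Schur averages are classical [15].

In component $\kappa$, the eigenvalue density is proportional to $\det(x_l^{y_i-1})\det(x_l^{i-1})e^{-\sum x_l}$. For any real $y_i>0$, Andréief's identity gives its integral as

$$
Z(y)=m!\,\det\big[\Gamma(y_i+l-1)\big]_{i,l=1}^m=m!\prod_i\Gamma(y_i)\prod_{i<l}(y_l-y_i).
$$

Multiplying the first determinant by $\sum_lx_l^\alpha$ produces $m$ determinants, in each of which one $y_i$ is raised by $\alpha$. Hence the mean of $\operatorname{Tr}W^\alpha$ in component $\kappa$ is

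$$
\sum_i\frac{Z(y+\alpha e_i)}{Z(y)}=\sum_i(y_i)_\alpha w_i(\alpha).
$$

Dividing by the moment $(d+j)_\alpha$ of the independent trace proves (7).

Next, compare the coefficients of $u^{-2}$ at infinity in the partial fraction expansion

$$
\prod_l\Big(1+\frac\alpha{u-y_l}\Big)=1+\sum_i\frac{\alpha w_i(\alpha)}{u-y_i}.
$$

This gives $\sum_iy_iw_i(\alpha)=\sum_iy_i+\alpha\binom m2$. Therefore

$$
\sum_iy_iw_i(1)=d+j,\qquad \sum_iy_iw_i'(1)=\binom m2 .
$$

We have $S=-\partial_\alpha\gamma_\alpha|_{\alpha=1}$, and the derivative is bounded near $\alpha=1$, so it commutes with the average. Differentiating (7) gives (8), because Euler's constant cancels by the first identity.

For $\kappa=(j)$ we have $w_1(1)=(m+j)/(j+1)$. Also $w_i(1)=0$ for $i\ge3$, since $y_i-y_{i-1}=-1$. The first identity then gives $y_2w_2(1)=(m-1)(n-1)j/(j+1)$, and (9) follows. ∎

## 4 Radial Integral: Characters in Energy

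### 4.1 Calculation of All Correlators

Let $F(t)$ be the $d\times d$ matrix of multiplication by $e^{itx}$ in the first $d$ orthonormal polynomials for the weight $e^{-x^2/2}$. It is computed in [5]:

$$
F_{il}(t)=e^{-t^2/2}\sqrt{i!\,l!}\sum_{r=0}^{\min(i,l)}\frac{(\mathrm it)^{i+l-2r}}{r!\,(i-r)!\,(l-r)!},\qquad 0\le i,l<d,
$$

where $\mathrm i$ is the imaginary unit.

**Proposition 3.** *In the GUE,*

$$
\langle X_k(t)\rangle=[u^kv^k]\;(1-uv)\det\Big(\sum_{r,s\ge0}u^rv^sF\big((s-r)t\big)\Big). \tag{11}
$$

*For $|t|\ge t_0>0$ we have $|\langle X_k(t)\rangle|\le C(d,t_0)\binom{k+d-2}{k}$. As $t\to\infty$, $\langle X_k(t)\rangle\to\binom{k+d-2}k$.*

*Proof.* For $|u|,|v|<1$,

$$
\sum_{k,l}u^kv^lh_k(z)\overline{h_l(z)}=\prod_i(1-uz_i)^{-1}(1-v\bar z_i)^{-1}.
$$

By Andréief's identity, the GUE average of a product $\prod_i\varphi(E_i)$ is the determinant of the matrix of multiplication by $\varphi$. This gives (11).

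For $\mathbf r\in\mathbb Z^d$ with $\sum r_i=0$, let $|\mathbf r|_+$ be the sum of its positive entries. Counting monomials in (3) gives

$$
X_k(t)=\sum_{\sum r_i=0,\ |\mathbf r|_+\le k}\binom{k-|\mathbf r|_++d-2}{d-2}\,e^{-it\,\mathbf r\cdot E}. \tag{12}
$$

The largest coefficient is the one at $\mathbf r=0$. The density of $E$ is a Schwartz function. So $\sum_{\mathbf r\ne0}|\langle e^{-it\mathbf r\cdot E}\rangle|$ is bounded for $|t|\ge t_0$ and tends to zero as $t\to\infty$. ∎

### 4.2 The Survival Amplitude

For large dimensions we need the amplitude $a=\langle1|t\rangle$, for which $p=|a|^2$.

**Lemma 4.** *There is an absolute constant $C$ such that, for all $d\ge4$ and $\tau\ge0$,*

$$
\big|\langle\langle a\rangle\rangle-g(\tau)\big|\le\frac Cd,\qquad
\big\langle|\iota(t)/d-g(\tau)|^2\big\rangle\le\frac Cd,\qquad
\big\langle\big\langle|a-g(\tau)|^2\big\rangle\big\rangle\le\frac Cd .
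$$

The proof is in appendix A.

## 5 Final Results and Discussion

### 5.1 Dynamical GUE-averaged Entropy and Moments

**Theorem 1.** *Let $2\le m\le n$, let $|1\rangle$ be any pure state, and let $t\ne0$. Let $f=S$, or $f=\gamma_\alpha$ with real $\alpha>0$. Then the GUE average is*

$$
\boxed{\;\langle\langle f(t)\rangle\rangle=\sum_{k=0}^\infty\frac{\langle X_k(t)\rangle}{\binom{k+d-2}{k}}\sum_{j=0}^k(-1)^{k-j}\binom kj\frac{(k+d-1)_j}{(d)_j}\,M_j[f]\;} \tag{13}
$$

*with $M_j[f]$ given by (7)–(9) and $\langle X_k(t)\rangle$ by (11). The sum over $k$ converges absolutely. For integer $\alpha$ it stops at $k=\alpha$, and it then also holds at $t=0$. The limit $t\to\infty$ is obtained by replacing the first fraction by $1$.*

*Proof.* Combine Propositions 1–3. The summable bound in the proof of Proposition 1 is uniform for $|t|\ge1$, so the late-time limit may be taken term by term. ∎

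The term $k=0$ is the Haar average. For the entropy it is $\mathsf H_d-\mathsf H_n-(m-1)/2n$, which is Page's formula.

As a check, take the purity and a product initial state. Formula (7) gives

$$
M_0=M_1=\frac{m+n}{d+1},\qquad M_2=\frac{(d+4)(m+n)+2}{(d+2)(d+3)} .
$$

Also $4X_2=|\iota(t)^2+\iota(2t)|^2-4|\iota(t)|^2$, which is the function $\xi(t)$ of [5]. So (13) becomes

$$
\langle\langle\gamma_2(t)\rangle\rangle=\frac{m+n}{d+1}+\frac{\langle\xi(t)\rangle}{d^2(d-1)(d+3)}\Big(1-\frac{m+n}{d+1}\Big),
$$

the purity formula of [3,5]. The other spectral functions of [5] also come from characters: $\chi-1=X_1$ and $\zeta-9\xi=36X_3$.

For two qubits in a product initial state, the terms $k\le4$ of the late-time entropy give

$$
\lim_{t\to\infty}\langle\langle S(t)\rangle\rangle=\frac13-\frac7{360}-\frac1{1575}+\cdots .
$$

### 5.2 Comparison to Poissonian Ensembles

Formula (13) also holds, for $t\ne0$, in the Poissonian ensemble of [5]. There the eigenvectors are Haar distributed and the energies are independent exponential variables, with mean $\bar E$ say. The determinant in (11) is replaced by

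$$
\Big(\sum_{r,s\ge0}\frac{u^rv^s}{1-i(s-r)\bar Et}\Big)^d .
$$

For convergence, note that $|\langle e^{-it\mathbf r\cdot E}\rangle|=O\big(\prod_i(1+|r_i|)^{-1}\big)$. By (12), $\langle X_k\rangle=O(k^{d-2}\log^dk)$, so Proposition 1 applies. From here on we consider only the GUE.

### 5.3 Bessel Function Scaling Limit

For large $d$, the whole series is close to a single tilted average.

**Theorem 2.** *For $\tau>0$ put $j=\lfloor d\,g(\tau)^2/(1-g(\tau)^2)\rfloor$. There is an absolute constant $C$ such that, for all $2\le m\le n$, all pure initial states, all $\tau>0$ and all real $\alpha\ge1$,*

$$
\big|\langle\langle S\rangle\rangle-M_j[S]\big|\le\frac{C\log d}{d},\qquad
\big|\langle\langle\gamma_\alpha\rangle\rangle-M_j[\gamma_\alpha]\big|\le\frac{C\alpha^2}{d}.
$$

For a product initial state, the elementary expression (9) is thus the entropy curve at all times, up to $O(\log d/d)$.

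**Corollary.** *Let the initial state be a product state, and put $x=g(\tau)^2$ and $y=x+(1-x)/m$. Uniformly in $\tau>0$ and $2\le m\le n$,*

$$
\langle\langle S\rangle\rangle=-y\log y-(1-y)\log\frac{1-y}{m-1}-(1-x)\frac m{2n}+O\Big(\frac{\log d}n\Big). \tag{14}
$$

*For every integer $q\ge2$, with the same uniformity,*

$$
\langle\langle\gamma_q\rangle\rangle=\sum_{\substack{r,s\ge0\\ r+s<q}}\binom qr\binom qs\frac{x^{q-r-s}(1-x)^{r+s}}{m^rn^s}+(1-x)^qM_0[\gamma_q]+O_q\Big(\frac1d\Big). \tag{15}
$$

Both results are proved in appendix B.

The conjecture in [5] is that $\langle\langle\gamma_q\rangle\rangle=g(\tau)^{2q}+O(1/d)$ when $m/n$ is fixed. Since $M_0[\gamma_q]\le M_0[\gamma_2]\le2/m$, formula (15) proves this limit uniformly in time, with error $O(d^{-1/2})$. The rate cannot be improved when $0<x<1$. All explicit terms in (15) are nonnegative, and those with $r+s=1$ sum to

$$
q\,x^{q-1}(1-x)\Big(\frac1m+\frac1n\Big).
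$$

For $q=2$ this correction is already visible in the purity formula.

### 5.4 Equilibration of the Entanglement Spectrum

Averages of a few functions do not tell us when the spectrum as a whole has equilibrated. Let $\nu_\tau$ be the law of $\lambda$ in the state $|t\rangle$, and let $\mu_0$ be its law in a Haar random state. We compare them in total variation, $d_{\rm TV}(\nu,\mu)=\sup_B|\nu(B)-\mu(B)|$. Define

$$
\sigma(\theta)^2=-\log(1-\theta^2)-\theta^2,\qquad
\Psi(\theta)=\begin{cases}\operatorname{erf}\big(\sigma(\theta)/\sqrt8\big),&0\le\theta<1,\\[2pt] 1,&\theta\ge1.\end{cases}
$$

**Theorem 3.** *Let the initial state be a product state, and let $d\to\infty$ with $m/n\to c\in(0,1]$. Then*

$$
\sup_{\tau\ge0}\Big|\,d_{\rm TV}(\nu_\tau,\mu_0)-\Psi\big(\sqrt d\,g(\tau)^2\big)\Big|\longrightarrow0. \tag{16}
$$

*For fixed $0<\varepsilon<1$, the time $\tau_\varepsilon=\sup\{\tau:d_{\rm TV}(\nu_\tau,\mu_0)>\varepsilon\}$ satisfies*

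$$
d^{-1/6}\,\tau_\varepsilon\longrightarrow\big(\pi\,\Psi^{-1}(\varepsilon)\big)^{-1/3}. \tag{17}
$$

The proof is in appendix C.

The threshold $g^2=d^{-1/2}$ is where the approximation of [3] predicts that the largest eigenvalue leaves the bulk. Theorem 3 shows that the spectrum remains partly distinguishable from equilibrium below this threshold. It becomes indistinguishable exactly when $\sqrt d\,g^2\to0$. In that regime, which includes the positive zeros of $J_1(2\tau)$, every limit law for the spectrum of a Haar state also holds for the evolved state.

### 5.5 Conclusions and Outlook

Expanding in characters removes the restriction to polynomial observables. It gives the exact average entropy and real moments, with the known purity formula as a terminating case. The same tilted states describe the large-$d$ dynamics uniformly in time.

For the entropy and for non-integer moments, our exact formula is an infinite series, and we have not summed it in closed form. Theorem 3 is restricted to product initial states and comparable dimensions. Formula (10) is a natural starting point for extending it to entangled initial states. Ensembles without unitary invariance would need a substitute for (2).

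## Appendix A. The Survival Amplitude

We prove Lemma 4. In this appendix and the next, $C$ denotes an absolute constant.

**Fluctuations.** Given $E$, we have $a=\sum_i\varpi_iz_i$, where $\varpi$ is uniform on the probability simplex. Its covariances are $(\delta_{il}/d-1/d^2)/(d+1)$. Hence $a$ has conditional mean $\iota(t)/d$. As a vector in $\mathbb R^2$, its conditional covariance has eigenvalues

$$
\frac1{2(d+1)}\left(1-\Big|\frac{\iota(t)}d\Big|^2\pm\Big|\frac{\iota(2t)}d-\frac{\iota(t)^2}{d^2}\Big|\right). \tag{18}
$$

Their sum is at most $1/d$. The one- and two-point formulas of [5] give

$$
g_d(\tau):=\frac{\langle\iota(t)\rangle}d=\frac1d\,e^{-\tau^2/2d}L^{(1)}_{d-1}(\tau^2/d),\qquad
\operatorname{Var}\iota(t)=d-\operatorname{Tr}F(t)F(t)^\dagger\le d .
$$

All three claims will therefore follow from $\sup_\tau|g_d-g|\le C/d$.

**The mean.** Laguerre's differential equation becomes

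$$
g_d''+\frac3\tau g_d'+Qg_d=0,\qquad Q=4-\frac{\tau^2}{d^2}.
$$

Differential equations were used to compare the GUE density with the semicircle in [16]. The function $g$ solves the same equation with $Q=4$, and $|g|\le C\tau^{-3/2}$. The difference $e=g_d-g$ satisfies

$$
e''+\frac3\tau e'+4e=\frac{\tau^2}{d^2}g_d,\qquad e(0)=e'(0)=0.
$$

We treat four ranges of $\tau$.

*Range $[0,1]$.* The derivative of $(e'^2+4e^2)^{1/2}$ is at most $\tau^2|g_d|/d^2\le d^{-2}$. So $|e|,|e'|\le d^{-2}$.

*Range $[1,d]$.* Suppose that $v''+\Omega v=b$, where $2\le\Omega\le4$ and $\Omega$ has total variation at most $2$. Gronwall's inequality for $(v'^2+\Omega v^2)^{1/2}$ gives

$$
|v(\tau)|+|v'(\tau)|\le C\Big(|v(1)|+|v'(1)|+\int_1^\tau|b|\Big).
$$

First take $v=\tau^{3/2}g_d$, for which $\Omega=Q-3/(4\tau^2)$ and $b=0$. This gives $|g_d|+|g_d'|\le C\tau^{-3/2}$. Then take $v=\tau^{3/2}e$, for which $\Omega=4-3/(4\tau^2)$ and $|b|\le C\tau^2/d^2$. Together these give

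$$
|e|\le C\min\big(\tau^{3/2}d^{-2},\,\tau^{-3/2}\big)\le C/d .
$$

*Range $[d,2d]$.* Here $Q\ge0$, and $g_d'^2+Qg_d^2$ is nonincreasing, so it is at most $Cd^{-3}$. For $\tau\le2d-1$ we have $Q\ge1/d$, and hence $|g_d|\le C/d$. The bound on $g_d'$ extends this to $[2d-1,2d]$.

*Range $(2d,\infty)$.* Here $Q<0$, so $g_d$ has no positive local maximum and no negative local minimum. Since $g_d\to0$ at infinity, $|g_d(\tau)|\le|g_d(2d)|\le C/d$.

In the last two ranges $|g|\le C/d$ as well. ∎

## Appendix B. Uniform Asymptotics

### B.1 Comparison with One Tilted State

**Lemma 5.** *Suppose that $\vartheta\mapsto f(\cos\vartheta\,|1\rangle+\sin\vartheta\,|\phi\rangle)$ has a $K$-Lipschitz derivative on $\mathbb R$ for every unit vector $\phi\perp|1\rangle$. Then $|\langle\langle f\rangle\rangle-M_j[f]|\le CK/d$, with $j$ as in Theorem 2.*

*Proof.* Let $\Phi(\vartheta)$ be the average of this function over $\phi$. Put $\vartheta=\arccos\sqrt p$ and $\vartheta_0=\arccos|g|$. By (2), both averages have the form $\mathbb E\,\Phi(\vartheta)$.

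The function $\Phi$ is even about $0$ and about $\pi/2$. Hence

$$
|\Phi'(\vartheta_0)|\le K\min(\vartheta_0,\pi/2-\vartheta_0)\le K\sin2\vartheta_0 .
$$

So there is a number $b$ with $|b|\le K$ for which $\Phi-b\cos^2$ is stationary at $\vartheta_0$. Taylor's formula gives

$$
|\mathbb E\,\Phi(\vartheta)-\Phi(\vartheta_0)|\le K\,|\mathbb Ep-g^2|+\tfrac32K\,\mathbb E(\vartheta-\vartheta_0)^2. \tag{19}
$$

We show that both terms are at most $CK/d$ under each of the two laws.

Let $\bar\vartheta=\mathbb E\vartheta$. Since all angles lie in $[0,\pi/2]$,

$$
\sin^2(\bar\vartheta-\vartheta_0)\le|\cos^2\bar\vartheta-\cos^2\vartheta_0|\le\operatorname{Var}\vartheta+|\mathbb Ep-g^2| .
$$

It follows that

$$
\mathbb E(\vartheta-\vartheta_0)^2\le C\big(\operatorname{Var}\vartheta+|\mathbb Ep-g^2|\big). \tag{20}
$$

Under $\pi_j$, the mean $\mathbb Ep=(j+1)/(d+j)$ is within $1/d$ of $g^2$. The density of $\vartheta$ is proportional to $\cos^{2j+1}\vartheta\,\sin^{2d-3}\vartheta$. Minus its logarithm has second derivative at least $2d-3$. The Brascamp–Lieb inequality [17] gives $\operatorname{Var}\vartheta\le1/(2d-3)$, and (20) applies.

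Under the GUE, Lemma 4 gives $|\mathbb Ep-g^2|\le C/d$. The angle $\vartheta$ is a $t$-Lipschitz function of $H$ in Hilbert–Schmidt norm. If $\tau\le1$, the Gaussian Poincaré inequality gives $\operatorname{Var}\vartheta\le t^2\le1/d$, and (20) applies again. If $\tau\ge1$, then $|g|$ is bounded away from $1$. So $|\vartheta-\vartheta_0|\le C|a-g|$, and Lemma 4 bounds the last term of (19) directly. ∎

### B.2 Proof of Theorem 2

Let $f=\sum_i\eta(\sqrt{\lambda_i})$, with $\eta$ even and $C^2$ on $[-1,1]$. Up to an additive constant,

$$
f=\tfrac12\operatorname{Tr}\eta(Y),\qquad Y=\begin{pmatrix}0&\psi\\ \psi^\dagger&0\end{pmatrix}.
$$

Along the circles of Lemma 5, $\ddot Y=-Y$ and $\operatorname{Tr}Y^2=\operatorname{Tr}\dot Y^2=2$. In an eigenbasis of $Y$, with eigenvalues $s_i$,

$$
\ddot f=\frac12\sum_{i,l}\frac{\eta'(s_i)-\eta'(s_l)}{s_i-s_l}\,|\dot Y_{il}|^2-\frac12\sum_is_i\eta'(s_i).
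$$

The quotient is read as $\eta''(s_i)$ when $s_i=s_l$. This identity is immediate for polynomials and extends by $C^2$ approximation. Since $\eta'(0)=0$, Lemma 5 applies with $K=2\|\eta''\|_\infty$.

For $\gamma_\alpha$ take $\eta(s)=|s|^{2\alpha}$, so that $\|\eta''\|_\infty\le4\alpha^2$. For the entropy take $\eta(s)=-s^2\log(s^2+d^{-2})$. Then $\|\eta''\|_\infty\le C\log d$, and

$$
0\le S-f=\sum_i\lambda_i\log\Big(1+\frac1{d^2\lambda_i}\Big)\le\frac m{d^2}.
$$

This proves both estimates. ∎

### B.3 Proof of the Corollary

We use $j/(d+j)=x+O(1/d)$ throughout.

For (14), put $y'=(n+j)/(d+j)=y+O(1/d)$. The ingredients of (9) satisfy

$$
\mathsf H_{d+j}-\mathsf H_{n+j}=-\log y'+O(1/n),\qquad \frac{(m-1)(n-1)}{d+j}=(1-y')\Big(1-\frac1n\Big),
$$

$$
\frac j{j+1}(\mathsf H_{n+j}-\mathsf H_{n-1})=\log\frac{(m-1)y'}{1-y'}+O(1/n).
$$

The product of $1-y'$ with the last logarithm lies in $[0,1+\log m]$. The final term of (9) is $-(1-x)m/2n+O(1/n)$. Substituting gives (14) with $y'$ in place of $y$, and replacing $y'$ by $y$ costs $O(\log d/d)$.

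For (15), put $T(j)=(d+j)_qM_j[\gamma_q]$. The conditional mean of $\gamma_q$ given $p$ is a polynomial in $p$ of degree at most $q$, and $M_j[p^r]=(j+1)_r/(d+j)_r$. Hence $T$ is a polynomial in $j$.

In (7), the term $i=1$ contributes $(m+j)_q(n+j)_q/(j+1)_q$ to $T(j)$. The other terms stay bounded as $j\to\infty$ at fixed $m,n$. If $U(j)$ is the polynomial part in $j$ of this quotient, then $T-U$ is constant. Therefore

$$
T(j)=(d)_qM_0[\gamma_q]+U(j)-U(0).
$$

Now $U(j)-U(0)$ is a polynomial in $(j,m,n)$ of total degree $q$, whose coefficients depend only on $q$. Its top-degree part is

$$
\sum_{r+s<q}\binom qr\binom qs\,n^rm^sj^{q-r-s}.
$$

Divide by $(d+j)_q$. The terms of lower degree give $O_q(1/d)$, because $j,m,n\le d+j$. Theorem 2 now gives (15). ∎

## Appendix C. The Total Variation Profile

Throughout, $|1\rangle$ is a product state and $m/n\to c\in(0,1]$. Let $\mu_j$ be the law of $\lambda$ under $\pi_j$. We first show that

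$$
j/\sqrt d\to\theta<\infty\quad\Longrightarrow\quad d_{\rm TV}(\mu_j,\mu_0)\to\Psi(\theta), \tag{21}
$$

and then transfer this to the dynamics. Reducing a likelihood ratio to a linear eigenvalue statistic, as we do in C.2, is an idea from the theory of spiked covariance models [18,19].

We use the following published facts.

**(F1)** Let $x_1,\dots,x_m$ be the eigenvalues of $W/n$ for Gaussian $G$, and let $\mathrm{MP}_c$ be the Marchenko–Pastur law. Then $\max x_i\to(1+\sqrt c)^2$ in probability. If $\varphi$ is real analytic near the support of $\mathrm{MP}_c$, then $\sum\varphi(x_i)-m\int\varphi\,d\mathrm{MP}_{m/n}$ converges in law to a centred Gaussian. Its variance is $\frac14\sum_{r\ge1}r\varphi_r^2$, where $\varphi(1+c+2\sqrt c\cos w)=\sum_{r\ge0}\varphi_r\cos rw$ [20,21].

**(F2)** Log-concave laws on $\mathbb Z$ that are asymptotically normal, with variance tending to infinity, satisfy the local limit theorem [22].

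**(F3)** Log-concave densities on $\mathbb R$ or $\mathbb R^2$ that converge weakly to a law with a density converge in $L^1$ [23]. In these dimensions, a log-concave density with identity covariance is bounded by an absolute constant [24]. Consequently, log-concave densities with bounded means and with covariances bounded above and below form a relatively compact subset of $L^1$.

### C.1 Second Moments

Let $L_j=d\mu_j/d\mu_0$. By (10) and (1),

$$
L_j=\frac{h_j(\lambda)}{\int h_j\,d\mu_0}=\frac{(d)_j}{j!}\,\mathbb E_\phi|\langle\phi|\psi\rangle|^{2j},
$$

where $\phi$ is now a uniformly random product state. For two unit vectors $\phi,\phi'$, Wick's formula gives

$$
\int|\langle\phi|\psi\rangle|^{2j}|\langle\phi'|\psi\rangle|^{2l}d\psi=\frac{j!\,l!}{(d)_{j+l}}\sum_r\binom jr\binom lr|\langle\phi|\phi'\rangle|^{2r}.
$$

For independent random product states, $\mathbb E|\langle\phi|\phi'\rangle|^{2r}=r!^2/((m)_r(n)_r)$. Thus

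$$
\int L_jL_l\,d\mu_0=\frac{(d)_j(d)_l}{(d)_{j+l}}\sum_r\binom jr\binom lr\frac{r!^2}{(m)_r(n)_r}.
$$

The $r$-th summand is at most $(jl/d)^r$. If $j/\sqrt d$ and $l/\sqrt d$ tend to the same $\theta<1$, the whole expression tends to $e^{-\theta^2}/(1-\theta^2)$ by dominated convergence. So $L_j$ is bounded in $L^2(\mu_0)$, and $\|L_j-L_l\|_2\to0$. In particular,

$$
j/\sqrt d,\ l/\sqrt d\to\theta<1\quad\Longrightarrow\quad d_{\rm TV}(\mu_j,\mu_l)\to0. \tag{22}
$$

Taking $l=0$ proves (21) for $\theta=0$.

### C.2 Below the Threshold

Let $0<\theta<1$ and put $u=(1+\sqrt c\,\theta)(1+\sqrt c/\theta)$, which exceeds $(1+\sqrt c)^2$. The transform $T=\int x(u-x)^{-1}d\mathrm{MP}_c$ is the smaller root of $uT=(1+T)(1+cT)$, so $T=\theta/\sqrt c$. By (22), it suffices to treat the sequence

$$
j=\Big\lfloor m\int\frac x{u-x}\,d\mathrm{MP}_{m/n}\Big\rfloor,
$$

for which $j/m\to\theta/\sqrt c$ and $j/\sqrt d\to\theta$.

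With probability tending to one, all $x_i/u$ are below a fixed number less than $1$. Given such $x$, let $N_i$ be independent with $\mathbb P(N_i=r)=(1-x_i/u)(x_i/u)^r$ for $r\ge0$. Then

$$
h_j(x)=u^j\prod_i(1-x_i/u)^{-1}\;\mathbb P\Big(\sum_iN_i=j\Big).
$$

By (F1), the conditional mean of $\sum N_i$ is $\sum x_i/(u-x_i)=j+O_P(1)$. Its conditional variance is $m(v+o_P(1))$ for a constant $v>0$. The $N_i$ have uniformly bounded third moments, and their sum has a log-concave law. Lyapunov's theorem and (F2) show that the last probability is $(1+o_P(1))/\sqrt{2\pi mv}$.

The vector $\lambda=x/\sum x_i$ has law $\mu_0$, and $\sum x_i=m+O_P(1)$. Expanding $j\log\sum x_i$, we obtain

$$
\log L_j=C_d+\sum_i\varphi(x_i)+o_P(1),\qquad \varphi(x)=-\log(u-x)-\frac{\theta}{\sqrt c}\,x,
$$

with deterministic $C_d$. At $x=1+c+2\sqrt c\cos w$ we have $u-x=(\sqrt c/\theta)|1-\theta e^{iw}|^2$. Hence $\varphi_1=0$, and $\varphi_r=2\theta^r/r$ for $r\ge2$. The variance in (F1) is

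$$
\sum_{r\ge2}\frac{\theta^{2r}}r=\sigma(\theta)^2 .
$$

So $\log L_j$, after a deterministic centring, converges to $\mathcal N(0,\sigma^2)$. The variables $L_j$ have mean one and are uniformly integrable by C.1. This forces the centring to converge to $-\sigma^2/2$. Consequently

$$
d_{\rm TV}(\mu_j,\mu_0)=\tfrac12\int|L_j-1|\,d\mu_0\to\operatorname{erf}(\sigma/\sqrt8),\qquad \int\sqrt{L_j}\,d\mu_0\to e^{-\sigma^2/8}. \tag{23}
$$

### C.3 At and Above the Threshold

Let $1\le\theta<\infty$. Write $\mathcal B(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$. This affinity is multiplicative on product measures and does not decrease under Markov kernels. It also satisfies $d_{\rm TV}\ge1-\mathcal B$.

Let $\tilde\mu_j$ be the law of the spectrum of $W$ under $\tilde\pi_j$. In terms of the trace and the normalized spectrum, it is the product of Gamma$(d+j)$ and $\mu_j$. Therefore

$$
\mathcal B(\tilde\mu_j,\tilde\mu_0)=\frac{\Gamma(d+j/2)}{\sqrt{\Gamma(d)\Gamma(d+j)}}\,\mathcal B(\mu_j,\mu_0)=\big(e^{-\theta^2/8}+o(1)\big)\,\mathcal B(\mu_j,\mu_0).
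$$

Fix $0<\theta'<1$ and put $\eta=\theta'/\theta$. Consider the kernel $G\mapsto\sqrt\eta\,G+\sqrt{1-\eta}\,G'$, with $G'$ an independent Gaussian matrix. It is reversible for $\tilde\pi_0$. For a standard complex Gaussian variable $w'$,

$$
\frac{\mathbb E\,|\sqrt\eta\,w+\sqrt{1-\eta}\,w'|^{2j}}{j!}=\sum_l\binom jl\eta^l(1-\eta)^{j-l}\,\frac{|w|^{2l}}{l!}.
$$

So the kernel sends $\tilde\pi_j$ to the Binomial$(j,\eta)$ mixture of the $\tilde\pi_l$.

The law of $G'$ is invariant under left and right unitaries, so the kernel induces a kernel on spectra. Followed by normalization of the trace, it sends $\tilde\mu_0$ to $\mu_0$, and $\tilde\mu_j$ to the same mixture of the $\mu_l$. The binomial index satisfies $l/\sqrt d\to\theta'$ in probability. By (22) and (23),

$$
e^{-\theta^2/8}\limsup\mathcal B(\mu_j,\mu_0)\le e^{-\sigma(\theta')^2/8}.
$$

Letting $\theta'\uparrow1$ gives $\mathcal B(\mu_j,\mu_0)\to0$. This completes the proof of (21).

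### C.4 Transfer to the Dynamics

The function $\Psi$ is continuous on $[0,\infty]$. To prove (16), it therefore suffices to take any sequence of times with $\sqrt d\,g(\tau)^2\to\theta\in[0,\infty]$, and to show that $d_{\rm TV}(\nu_\tau,\mu_0)\to\Psi(\theta)$ along a subsequence. We pass to subsequences freely.

Suppose first that $\theta=\infty$. Since $|1\rangle$ is a product state, the largest eigenvalue satisfies $\lambda_{\max}\ge p$. Lemma 4 gives $\sqrt d\,p\to\infty$ in probability. Under $\mu_0$, however, $\sqrt d\,\lambda_{\max}$ is tight by (F1). So the distance tends to $1$.

From now on $\theta<\infty$. Put $\beta=\sqrt d\,|g(\tau)|$ and $j=\lfloor\beta^2\rfloor$, so that $j/\sqrt d\to\theta$. We may assume that $\beta\to\beta_0\in[0,\infty]$ and that the sign of $g$ is constant. Define

$$
R=\sqrt{dp}-\beta\quad\text{if }\beta_0=\infty,\qquad R=\sqrt{dp}\quad\text{if }\beta_0<\infty .
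$$

**Step 1: under the GUE, the density of $R$ converges in $L^1$ along a subsequence.**

Put $Z=\sqrt d\,(a-g)$. Given $E$, its law is an affine image of the uniform law on a simplex, so it is log-concave. Its conditional mean is tight, by Lemma 4.

Since $g(\tau)\to0$, the times stay away from zero, and so $\limsup|g(2\tau)|<1$. Apply (18), together with Lemma 4 at $\tau$ and $2\tau$. With probability tending to one, the conditional covariance of $Z$ lies between two fixed positive multiples of the identity.

Fix $\epsilon>0$. By (F3), for large $d$ the conditional density lies in a fixed compact subset of $L^1(\mathbb C)$ with probability at least $1-\epsilon$. The closed convex hull of a compact set in a Banach space is compact. So the unconditional densities of $Z$ form a totally bounded sequence, and a subsequence converges in $L^1$.

Now $\sqrt{dp}=|\beta\pm Z|$. If $\beta_0<\infty$, the claim follows from continuity of translation in $L^1$. If $\beta_0=\infty$, it follows because the map $w\mapsto(|\beta+w|-\beta,\operatorname{Im}w)$ tends to the identity in $C^1$ on compact sets.

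**Step 2: the law of $R$ in tilted states.**

Under $\pi_l$, the variable $\sqrt{dp}$ has a log-concave density, proportional to $r^{2l+1}(1-r^2/d)^{d-2}$. We can write $p=\Gamma_{l+1}/(\Gamma_{l+1}+\Gamma_{d-1})$ with independent Gamma variables. For $l=O(\sqrt d)$, the denominator is $d(1+O_P(d^{-1/2}))$. By (F3), the following limits hold in total variation.

- If $\beta_0=\infty$ and $l=\lfloor(\beta+s)^2\rfloor$ with fixed $s\in\mathbb R$, then $R\to\mathcal N(s,\frac14)$.
- If $\beta_0<\infty$ and $l$ is fixed, then $R\to\sqrt{\Gamma_{l+1}}$.

In both cases $l/\sqrt d\to\theta$.

**Step 3: the case $\theta<1$.**

Choose sets $B_d$ that attain $d_{\rm TV}(\nu_\tau,\mu_j)$. Put

$$
\varphi_d(r)=\mathbb P(\lambda\in B_d\mid R=r)-\mu_j(B_d),
$$

and extend it by zero outside the range of $R$. By (2), this conditional probability is the same for the GUE and for every $\pi_l$. Since $|\varphi_d|\le1$, we may assume that $\varphi_d\to\varphi$ weak-$*$ in $L^\infty(\mathbb R)$.

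For each choice of $l$ in Step 2, (22) gives $M_l[\varphi_d(R)]=\mu_l(B_d)-\mu_j(B_d)\to0$. If $\beta_0=\infty$, it follows that

$$
\int_{\mathbb R}\varphi(r)\,e^{-2(r-s)^2}dr=0\qquad\text{for all }s\in\mathbb R .
$$

If $\beta_0<\infty$, it follows that

$$
\int_0^\infty\varphi(\sqrt x)\,x^le^{-x}dx=0\qquad\text{for all }l\ge0 .
$$

In either case $\varphi=0$, by uniqueness of Laplace transforms. Step 1 now gives

$$
\nu_\tau(B_d)-\mu_j(B_d)=\langle\langle\varphi_d(R)\rangle\rangle\to0 .
$$

Thus $d_{\rm TV}(\nu_\tau,\mu_j)\to0$, and (21) gives the required limit.

**Step 4: the case $1\le\theta<\infty$.**

Here $\beta_0=\infty$. By (21), there are sets $B_d$ with $\mu_j(B_d)\to0$ and $\mu_0(B_d)\to1$. Let $\varphi\ge0$ be a weak-$*$ limit of $\mathbb P(\lambda\in B_d\mid R=r)$. Step 2 with $s=0$ gives $\int\varphi(r)e^{-2r^2}dr=0$, so $\varphi=0$. By Step 1, $\nu_\tau(B_d)\to0$, and the distance tends to $1$. This proves (16).

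Finally, the Bessel asymptotics give

$$
g(\tau)^2=\frac{\cos^2(2\tau-3\pi/4)+O(1/\tau)}{\pi\tau^3}\qquad(\tau\to\infty).
$$

The squared cosine equals $1$ once in every interval of length $\pi/2$, and $\Psi$ is continuous and strictly increasing on $[0,1]$. So (16) implies (17). ∎

## References

[1] D. N. Page, *Average entropy of a subsystem*, Phys. Rev. Lett. **71**, 1291 (1993).

[2] S. K. Foong and S. Kanno, *Proof of Page's conjecture on the average entropy of a subsystem*, Phys. Rev. Lett. **72**, 1148 (1994).

[3] Vinayak and M. Žnidarič, *Subsystem dynamics under random Hamiltonian evolution*, J. Phys. A **45**, 125204 (2012), arXiv:1107.6035.

[4] Y.-Z. You and Y. Gu, *Entanglement features of random Hamiltonian dynamics*, Phys. Rev. B **98**, 014309 (2018), arXiv:1803.10425.

[5] D. Chernowitz and V. Gritsev, *Entanglement dynamics of random GUE Hamiltonians*, arXiv:2001.00140.

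[6] C. Wick, J. Um and H. Hinrichsen, *Entanglement formation under random interactions*, arXiv:1508.01652.

[7] J. de Boer, J. Hollander and A. Rolph, *Page curves and replica wormholes from random dynamics*, arXiv:2311.07655.

[8] R. Senese and P. Calabrese, *Dynamics of Rényi entanglement entropies and eigenstate thermalization*, arXiv:2611.13141.

[9] G. von Gersdorff, *Revisiting the Page curve and its moments. A combinatorial approach*, arXiv:2606.30941.

[10] Y. Huang and L. Wei, *Non-intersecting squared Bessel process: spectral moments and dynamical entanglement entropy*, arXiv:2601.12484.

[11] M. Hayashi, *Asymptotic estimation theory for a finite-dimensional pure state model*, J. Phys. A **31**, 4633 (1998).

[12] F. D. Cunden, P. Facchi and G. Florio, *Polarized ensembles of random pure states*, arXiv:1304.6219.

[13] I. Nechita and C. Pellegrini, *Random pure quantum states via unitary Brownian motion*, arXiv:1201.5333.

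[14] W. Rudin, *Function Theory in the Unit Ball of $\mathbb C^n$*, Springer (1980).

[15] P. J. Hanlon, R. P. Stanley and J. R. Stembridge, *Some combinatorial aspects of the spectra of normally distributed random matrices*, Contemp. Math. **138**, 151 (1992).

[16] F. Götze and A. Tikhomirov, *The rate of convergence for spectra of GUE and LUE matrix ensembles*, Cent. Eur. J. Math. **3**, 666 (2005).

[17] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems*, J. Funct. Anal. **22**, 366 (1976).

[18] A. Onatski, M. J. Moreira and M. Hallin, *Asymptotic power of sphericity tests for high-dimensional data*, Ann. Statist. **41**, 1204 (2013).

[19] A. Onatski, *Detection of weak signals in high-dimensional complex-valued data*, arXiv:1207.7098.

[20] Z. D. Bai and J. W. Silverstein, *CLT for linear spectral statistics of large-dimensional sample covariance matrices*, Ann. Probab. **32**, 553 (2004); and *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer (2010).

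[21] T. Kusalik, J. A. Mingo and R. Speicher, *Orthogonal polynomials and fluctuations of random matrices*, J. Reine Angew. Math. **604**, 1 (2007).

[22] E. A. Bender, *Central and local limit theorems applied to asymptotic enumeration*, J. Combin. Theory A **15**, 91 (1973).

[23] M. Cule and R. Samworth, *Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density*, Electron. J. Stat. **4**, 254 (2010).

[24] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Struct. Algorithms **30**, 307 (2007).
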